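\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{Sym}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of stable low-rank matrix recovery from 3-designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gilles proved that nuclear norm minimization stably recovers all Hermitian
$n\times n$ matrices of rank $r$ from $\mathcal{O}(r^3n\log n)$ rank-one
measurements sampled from a complex projective $3$-design. We give a short and
elementary proof. Its main observation is that a suitably damped measurement
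is the mean of a random sign, obtained by comparing two Gaussian vectors.
Uniformity over all matrices then follows from Jensen's inequality, without the
small ball method or any matrix concentration inequality. The proof needs only
$\mathcal{O}(r^2n)$ measurements and also covers approximate designs.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mathcal{H}_n$ be the space of Hermitian $n\times n$ matrices. Rank-one
matrices $A_1,\ldots,A_m\in\mathcal{H}_n$ determine a measurement operator
\begin{align}\label{eq:operator}
\mathcal{A}\colon\mathcal{H}_n\to\R^m,\qquad
\mathcal{A}(Z)=\big(\tr(ZA_j)\big)_{j=1}^m .
\end{align}
We wish to reconstruct a matrix $X\in\mathcal{H}_n$ of approximately low rank
from the data $b=\mathcal{A}(X)+\epsilon$, where
$\Vert\epsilon\Vert_{\ell_q}\leq\eta$, by minimizing the nuclear norm:
\begin{align}\label{eq:program}
\min_{Z\in\mathcal{H}_n}\Vert Z\Vert_\ast\quad\text{subject to}\quad
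\Vert\mathcal{A}(Z)-b\Vert_{\ell_q}\leq\eta .
\end{align}
If $A_j=a_ja_j^\ast$ with independent Gaussian vectors $a_j$, this succeeds
with $m=\mathcal{O}(rn)$ \cite{KRT,KKRT}. Gross, Krahmer and Kueng \cite{GKK}
proposed to draw the vectors from a design instead.

\begin{definition}
Let $w_1,\ldots,w_N\in\C^n$ be unit vectors and let $(p_1,\ldots,p_N)$ be a
probability vector. Write $P_{\sym^t}$ for the orthogonal projection onto the
symmetric subspace of $(\C^n)^{\otimes t}$, which is the average of the $t!$
permutations of the tensor factors, and put
\[
\Delta=\binom{n+t-1}{t}\sum_{i=1}^Np_i(w_iw_i^\ast)^{\otimes t}-P_{\sym^t}.
\]
We call $\{p_i,w_i\}$ a weighted $t$-design if $\Delta=0$, and an approximate
$t$-design of accuracy $\theta_p$ if the Schatten norm $\Vert\Delta\Vert_p$ is
at most $\theta_p$. A vector drawn from the design equals $w_i$ with
probability $p_i$.
\end{definition}

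Stable recovery from an arbitrary $3$-design was established by Gilles
\cite{Gilles}. The purpose of this note is to give a simpler proof of that
theorem.

\section{Main results}

For $Z\in\mathcal{H}_n$ we write $Z=Z_r+Z_c$, where $Z_r$ retains the $r$
largest of the singular values $\sigma_1(Z)\geq\dots\geq\sigma_n(Z)$. The
positive and negative parts of $Z$ are $Z_\pm$, so that $Z=Z_+-Z_-$ and
$|Z|=Z_++Z_-$.

\begin{theorem}\label{th:exact}
There are absolute constants $C_1,C_2,C_3>0$ with the following property. Let
$a_1,\ldots,a_m$ be drawn independently from a weighted $3$-design in $\C^n$,
and let $A_j=\sqrt{n(n+1)}\,a_ja_j^\ast$ in \eqref{eq:operator}. Let
$q\geq1$, $1\leq r\leq n$ and
\[
m\geq C_1r^2n .
\]
Then, with probability at least $1-\exp(-C_2m/r^2)$, for all
$X\in\mathcal{H}_n$ and all $\epsilon$ with
$\Vert\epsilon\Vert_{\ell_q}\leq\eta$, every solution $X^\#$ of
\eqref{eq:program} with $b=\mathcal{A}(X)+\epsilon$ obeys
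\begin{align}\label{eq:error}
\Vert X-X^\#\Vert_F\leq\frac{2}{\sqrt r}\Vert X_c\Vert_\ast
+C_3\sqrt r\,\frac{\eta}{m^{1/q}} .
\end{align}
\end{theorem}

The main theorem of \cite{Gilles} has a further parameter $0<\rho<1$. It
assumes $m\geq C_1'\rho^{-6}r^3n\log(2n)$ and asserts, with probability at
least $1-\exp(-C_2\rho^4m/r^2)$, the uniform bound
\[
\Vert X-X^\#\Vert_F\leq\frac{2(1+\rho)^2}{(1-\rho)\sqrt r}\Vert X_c\Vert_\ast
+\frac{2C_3(3+\rho)r}{(1-\rho)\rho^2}\cdot\frac{\eta}{m^{1/q}} .
\]
A term-by-term comparison shows that Theorem \ref{th:exact} implies this for
every $\rho$, with $C_1'=C_1/\log 2$.

The rate $r^3n\log n$ had earlier been obtained for Clifford orbits by Kueng,
Zhu and Gross \cite{KZG}. For $4$-designs, the rate $rn\log n$ is due to
\cite{KRT,KKRT}. Huang and Li \cite{HL} recently removed the logarithm from
the latter by means of covariance estimates for heavy-tailed vectors, whose
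moment hypothesis is already met by $3$-designs. All of these works, like
\cite{Gilles}, rest on Mendelson's small ball method.

Our argument also applies to approximate designs.

\begin{theorem}\label{th:approx}
Theorem \ref{th:exact} holds, with the same constants, for approximate
$3$-designs of accuracy $\theta_1\leq\frac14$ or
$\theta_\infty\leq\frac1{20r}$.
\end{theorem}

This contains the second theorem of \cite{Gilles}. That result assumes
$\theta_1\leq\frac14$ or the stronger condition
$\theta_\infty\leq(4r(1+(1+\rho^{-1})^2))^{-1}$, together with a bound on the
first moment that we do not need.

\begin{remark}\label{rem:rank}
It is conjectured in \cite{Gilles} that $\mathcal{O}(rn\log n)$ measurements
suffice. A refinement of our argument comes within one logarithmic factor:
with other absolute constants, both theorems hold for $m\geq C_1rn\log^2(2r)$
with probability at least $1-\exp(-C_2m/r)$. This is shown in the appendix,
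on which the proofs of the two theorems do not depend.
\end{remark}

\section{Proofs}

The proof in \cite{Gilles} applies the small ball theorem, which is itself
based on symmetrization, contraction and the bounded differences inequality.
One input of that theorem comes from a Paley--Zygmund inequality, the other
from a random matrix estimate of \cite{KRT} that uses the noncommutative
Khintchine inequality. The null space theory of \cite{KKRT} then gives the
error bound.

We use none of these tools. Put $\nu=\sqrt{n(n+1)}$ and define, for
$Z\in\mathcal{H}_n$ and a unit vector $a$, the damped measurement
\[
u_Z(a)=\frac{a^\ast Za}{2+a^\ast|Z|a} .
\]
It satisfies
\begin{align}\label{eq:damped}
|u_Z(a_j)|\leq\min\Big\{1,\frac{|\tr(ZA_j)|}{2\nu}\Big\},
\end{align}
so it is enough to bound the sample mean of $u_Z^2$ from below. Lemma
\ref{lem:uniform} compares this sample mean with the true mean, for an
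arbitrary distribution of unit vectors. Lemma \ref{lem:mean} bounds the true
mean and is the only place where the design enters. We quote two classical
inequalities:
\begin{itemize}
\item Hoeffding's lemma \cite{Hoeffding}: if $W$ takes values in $[-1,1]$,
then $\E e^{\delta(\E W-W)}\leq e^{\delta^2/2}$ for all $\delta\in\R$.
\item Mirsky's inequality \cite{Mirsky}:
$\sum_i|\sigma_i(U)-\sigma_i(V)|\leq\Vert U-V\Vert_\ast$ for all
$U,V\in\C^{n\times n}$.
\end{itemize}

The change of measure below is the PAC-Bayesian argument \cite{McAllester}.
Oliveira \cite{Oliveira} used it, with shifted Gaussians, for lower bounds on
random quadratic forms, and its use with two independent copies appears in
\cite{LLMGU}. The mixed third moment of $Z,Z,|Z|$ is taken from \cite{Gilles},
and the use of Mirsky's inequality from \cite{OMFH}. What we add is the choice
of $u_Z$ and its representation in Lemma \ref{lem:gauss}, where $Z$ is stored
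in the covariance of a Gaussian vector.

\subsection{Proof of Theorem \ref{th:exact}}

For $Z\in\mathcal{H}_n$ let $\mu_Z$ be the complex Gaussian measure on
$\C^{2n}$ with density
\[
\varphi_Z(g)=\det(\pi\Sigma)^{-1}e^{-g^\ast\Sigma^{-1}g},\qquad
\Sigma=\diag(\id+Z_+,\id+Z_-).
\]
For $g=(g_+,g_-)\in\C^n\times\C^n$ put
$s(a,g)=\sgn\big(|a^\ast g_+|-|a^\ast g_-|\big)$. Note that $s$ does not
depend on $Z$.

\begin{lemma}\label{lem:gauss}
For every $Z\in\mathcal{H}_n$, every unit vector $a$ and every bounded
measurable function $D\colon(\C^{2n})^k\to\R$,
\begin{align}
\int s(a,g)\,d\mu_Z(g)&=u_Z(a),\label{eq:sign}\\
\int D\,d\mu_Z^{\otimes k}&\leq\log\int e^D\,d\mu_0^{\otimes k}
+k\Vert Z\Vert_\ast.\label{eq:jensen}
\end{align}
\end{lemma}

\begin{proof}
Under $\mu_Z$, the variables $|a^\ast g_\pm|^2$ are independent and
exponentially distributed with means $\alpha_\pm=1+a^\ast Z_\pm a$. The first
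exceeds the second with probability $\alpha_+/(\alpha_++\alpha_-)$. Hence
$s(a,g)$ has mean $(\alpha_+-\alpha_-)/(\alpha_++\alpha_-)=u_Z(a)$.

Let $h=(\varphi_Z/\varphi_0)^{\otimes k}$. Since $\det\Sigma\geq1$,
\[
\int\log h\,d\mu_Z^{\otimes k}=k(\tr\Sigma-2n-\log\det\Sigma)
\leq k\Vert Z\Vert_\ast .
\]
Now \eqref{eq:jensen} follows from Jensen's inequality:
\[
\int(D-\log h)\,d\mu_Z^{\otimes k}
\leq\log\int\frac{e^D}{h}\,d\mu_Z^{\otimes k}
=\log\int e^D\,d\mu_0^{\otimes k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:uniform}
Let $a,a_1,\ldots,a_m$ be independent, identically distributed unit vectors in
$\C^n$, and let $\delta>0$. With probability at least $1-e^{-\delta^2m/2}$,
all $Z\in\mathcal{H}_n$ satisfy
\[
\frac1m\sum_{j=1}^mu_Z(a_j)^2\geq\E\,u_Z(a)^2-\delta
-\frac{2\Vert Z\Vert_\ast}{\delta m}.
\]
\end{lemma}

\begin{proof}
Put
\[
D(g,g')=\delta\sum_{j=1}^m\Big(\E\big[s(a,g)s(a,g')\big]
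-s(a_j,g)s(a_j,g')\Big).
\]
For fixed $g,g'$, Hoeffding's lemma and independence give
$\E e^{D(g,g')}\leq e^{\delta^2m/2}$. By Fubini's theorem and Markov's
inequality, the event $\int e^D\,d\mu_0^{\otimes2}\leq e^{\delta^2m}$ has
probability at least $1-e^{-\delta^2m/2}$. On this one event,
\eqref{eq:sign} and \eqref{eq:jensen} give, for every $Z$,
\[
\delta\sum_{j=1}^m\big(\E\,u_Z(a)^2-u_Z(a_j)^2\big)
=\int D\,d\mu_Z^{\otimes2}\leq\delta^2m+2\Vert Z\Vert_\ast.\qedhere
\]
\end{proof}

Every $Z\neq0$ with $\Vert Z\Vert_\ast\leq3\sqrt r\,\Vert Z\Vert_F$ has a
positive multiple in the set
\[
T_r=\Big\{Z\in\mathcal{H}_n:\ \Vert Z\Vert_F=\frac{\nu}{60\sqrt r},\quad
\Vert Z\Vert_\ast\leq\frac{\nu}{20}\Big\}.
\]

\begin{lemma}\label{lem:mean}
If $a$ is drawn from a weighted $3$-design and $Z\in T_r$, then
\[
\E\,u_Z(a)^2\geq\frac{\Vert Z\Vert_F^2}{20\nu^2}.
\]
\end{lemma}

\begin{proof}
Since $4/(2+x)^2\geq1-x$ for $x\geq0$,
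\begin{align}\label{eq:cubic}
4u_Z(a)^2\geq(a^\ast Za)^2\,a^\ast(\id-|Z|)a
=\tr\Big((aa^\ast)^{\otimes3}\big(Z\otimes Z\otimes(\id-|Z|)\big)\Big).
\end{align}
Let $v(Z)=\tr(Z)^2+\Vert Z\Vert_F^2$. Each of the six permutations in
$P_{\sym^3}$ contributes a product of traces, one for each cycle, so
\[
M(Z,Y):=6\tr\big(P_{\sym^3}(Z\otimes Z\otimes Y)\big)
=v(Z)\tr(Y)+2\tr(Z)\tr(ZY)+2\tr(Z^2Y).
\]
For $Y=|Z|$, the last two terms add up to at most
$2|\tr(Z)|\,\Vert Z\Vert_F^2+2\Vert Z\Vert_F^3\leq3v(Z)\Vert Z\Vert_F$.
Therefore
\begin{align}\label{eq:moments}
M(Z,\id)=(n+2)v(Z),\qquad
M(Z,|Z|)\leq4v(Z)\Vert Z\Vert_\ast\leq\frac{n+2}{5}\,v(Z).
\end{align}
The design property says that
$\nu^2(n+2)\,\E(aa^\ast)^{\otimes3}=6P_{\sym^3}$. Taking expectations in
\eqref{eq:cubic}, we obtain
\begin{align}\label{eq:mean}
4\nu^2\,\E\,u_Z(a)^2\geq\frac{M(Z,\id)-M(Z,|Z|)}{n+2}
\geq\frac45\Vert Z\Vert_F^2 .
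\end{align}
This proves the claim with a factor $4$ to spare, which we keep for
approximate designs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Let $\delta=1/(288000\,r)$, so that the lower bound in Lemma \ref{lem:mean}
equals $4\delta$. Take $C_1=288000^2$ and $C_2=1/(2C_1)$. For $Z\in T_r$ we
then have $2\Vert Z\Vert_\ast\leq n\leq\delta^2m$. By Lemmas
\ref{lem:uniform} and \ref{lem:mean}, with probability at least
$1-\exp(-C_2m/r^2)$,
\begin{align}\label{eq:sample}
\frac1m\sum_{j=1}^mu_Z(a_j)^2\geq2\delta\qquad\text{for all }Z\in T_r.
\end{align}
Assume that this event occurs. By \eqref{eq:damped},
$|\tr(ZA_j)|\geq2\nu\,u_Z(a_j)^2$, and hence
$\frac1m\Vert\mathcal{A}(Z)\Vert_{\ell_1}\geq4\nu\delta$ on $T_r$. By
homogeneity,
\begin{align}\label{eq:lower}
\frac1m\Vert\mathcal{A}(Z)\Vert_{\ell_1}\geq\frac{\Vert Z\Vert_F}{1200\sqrt r}
\qquad\text{whenever }\Vert Z\Vert_\ast\leq3\sqrt r\,\Vert Z\Vert_F .
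\end{align}

Now let $Z=X-X^\#$. As $X$ is feasible for \eqref{eq:program}, Mirsky's
inequality gives
\[
\Vert X\Vert_\ast\geq\Vert X-Z\Vert_\ast
\geq\Vert X_r\Vert_\ast-\Vert Z_r\Vert_\ast
+\Vert Z_c\Vert_\ast-\Vert X_c\Vert_\ast .
\]
Rearranging,
\[
\Vert Z\Vert_\ast\leq2\Vert Z_r\Vert_\ast+2\Vert X_c\Vert_\ast
\leq2\sqrt r\,\Vert Z\Vert_F+2\Vert X_c\Vert_\ast .
\]
If $\sqrt r\,\Vert Z\Vert_F\leq2\Vert X_c\Vert_\ast$, then \eqref{eq:error}
holds. Otherwise \eqref{eq:lower} applies to $Z$. Since both $X$ and $X^\#$
are feasible, $\Vert\mathcal{A}(Z)\Vert_{\ell_q}\leq2\eta$, and H\"older's
inequality yields
\[
\Vert Z\Vert_F\leq1200\sqrt r\,\frac{\Vert\mathcal{A}(Z)\Vert_{\ell_q}}{m^{1/q}}
\leq2400\sqrt r\,\frac{\eta}{m^{1/q}}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:approx}}

The design property was used only in Lemma \ref{lem:mean}, so Theorem
\ref{th:approx} follows from the next statement.

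\begin{lemma}\label{lem:mean_approx}
Lemma \ref{lem:mean} holds for approximate $3$-designs of accuracy
$\theta_1\leq\frac14$ or $\theta_\infty\leq\frac1{20r}$.
\end{lemma}

\begin{proof}
Let $B=Z\otimes Z\otimes(\id-|Z|)$. The numerator in \eqref{eq:mean} acquires
the additional term $R=6\tr(\Delta B)$, and it suffices to show that
$|R|\leq\frac35(n+2)\Vert Z\Vert_F^2$.

If $\theta_1\leq\frac14$, then
\[
|R|\leq\tfrac32\Vert B\Vert_\infty
\leq\tfrac32\Vert Z\Vert_F^2\max\{1,\Vert Z\Vert_\ast\}
\leq\tfrac12(n+2)\Vert Z\Vert_F^2 .
\]

Suppose that $\theta_\infty\leq\frac1{20r}$. The operator $\Delta$ is supported
on the symmetric subspace, so $\pm\Delta\preceq\theta_\infty P_{\sym^3}$.
Evaluating the trace in an eigenbasis of $B$ gives
$|R|\leq6\theta_\infty\tr(P_{\sym^3}|B|)$. Moreover,
$|B|\preceq|Z|\otimes|Z|\otimes(\id+|Z|)$. Applying \eqref{eq:moments} to
$|Z|\in T_r$, we get
\[
|R|\leq\theta_\infty M(|Z|,\id+|Z|)\leq\tfrac65(n+2)\,\theta_\infty\,v(|Z|).
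\]
The claim follows because
$v(|Z|)=\Vert Z\Vert_\ast^2+\Vert Z\Vert_F^2\leq10r\Vert Z\Vert_F^2$.
\end{proof}

\appendix
\section{Nearly linear dependence on the rank}

To prove Remark \ref{rem:rank}, we replace the product of two signs in Lemma
\ref{lem:uniform} by an average of many signs. At a single scale, this is the
argument behind margin bounds for averaged classifiers \cite{LSM}. Such
sampling at all dyadic scales is familiar from proofs of the restricted
isometry property; see \cite{HR}.

\begin{lemma}\label{lem:multiscale}
Let $a,a_1,\ldots,a_m$ be as in Lemma \ref{lem:uniform}, let $J\geq1$ be an
integer and let $t>0$. With probability at least $1-e^{-t}$, all
$Z\in\mathcal{H}_n$ satisfy
\[
\E\,u_Z(a)^2\leq\frac{72}{m}\sum_{j=1}^mu_Z(a_j)^2+63\cdot4^{-J}
+\frac{216J^2\Vert Z\Vert_\ast+18t}{m}.
\]
\end{lemma}

\begin{proof}
For $1\leq l\leq J$ put $k_l=4J\cdot4^l$. For
$g=(g_1,\ldots,g_{k_l})\in(\C^{2n})^{k_l}$ define
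\begin{align*}
F_l(a,g)&=\mathbf{1}\Big\{\Big|\frac1{k_l}\sum_{i=1}^{k_l}s(a,g_i)\Big|
\geq2\cdot2^{-l}\Big\},\\
D_l(g)&=\sum_{j=1}^m\Big(\tfrac12\E F_l(a,g)-F_l(a_j,g)\Big),
\end{align*}
and let $G_l=\log\int e^{D_l}\,d\mu_0^{\otimes k_l}$. Every $\{0,1\}$-valued
variable $F$ satisfies $\E e^{-F}\leq1-\frac12\E F\leq e^{-\E F/2}$, so
$\E e^{G_l}\leq1$. The weights $\lambda_l=3\cdot4^{-l}$ have sum at most $1$.
By convexity, $\E\exp(\sum_l\lambda_lG_l)\leq1$, and hence
$\sum_l\lambda_lG_l\leq t$ with probability at least $1-e^{-t}$.

Fix $Z$. For each unit vector $a$, \eqref{eq:sign} and Hoeffding's inequality
\cite{Hoeffding} show that the average in the definition of $F_l$ differs from
$u_Z(a)$ by more than $2^{-l}$ with $\mu_Z^{\otimes k_l}$-probability at most
$2\exp(-k_l4^{-l}/2)\leq2\cdot4^{-J}$. Thus
\begin{align*}
\mathbf{1}\{|u_Z(a)|\geq3\cdot2^{-l}\}-2\cdot4^{-J}
&\leq\int F_l(a,g)\,d\mu_Z^{\otimes k_l}(g)\\
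&\leq\mathbf{1}\{|u_Z(a)|\geq2^{-l}\}+2\cdot4^{-J},
\end{align*}
and \eqref{eq:jensen}, applied to $D_l$, gives
\[
\tfrac12\Prob\big(|u_Z(a)|\geq3\cdot2^{-l}\big)
\leq\frac1m\sum_{j=1}^m\mathbf{1}\{|u_Z(a_j)|\geq2^{-l}\}
+3\cdot4^{-J}+\frac{k_l\Vert Z\Vert_\ast+G_l}{m}.
\]
Multiply by $18\lambda_l$ and sum over $l$. We have
$\sum_l\lambda_lk_l=12J^2$, and summing a geometric series shows that
\[
x^2-4^{-J}\leq\sum_{l=1}^J\lambda_l\mathbf{1}\{x\geq2^{-l}\}\leq4x^2
\qquad(0\leq x\leq1).
\]
The lower estimate for $x=|u_Z(a)|/3$ and the upper estimate for
$x=|u_Z(a_j)|$ finish the proof.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:rank}]
Keep $\delta=1/(288000\,r)$, put $t=\delta m/18$, and let $J$ be the least
integer with $63\cdot4^{-J}\leq\delta$. Then $J=\mathcal{O}(\log(2r))$, so
$m\geq C_1rn\log^2(2r)$ implies $216J^2n\leq\delta m$ if $C_1$ is large
enough. Since $\Vert Z\Vert_\ast\leq n$ and $\E\,u_Z(a)^2\geq4\delta$ on
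$T_r$, Lemma \ref{lem:multiscale} yields \eqref{eq:sample} with $\delta/72$ in
place of $2\delta$, with probability at least $1-e^{-\delta m/18}$. The
argument following \eqref{eq:sample} then gives \eqref{eq:error}, with $C_3$
multiplied by $144$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Gilles}
T.~Gilles, \emph{Stable low-rank matrix recovery from 3-designs}, arXiv
preprint, December 2025.

\bibitem{GKK}
D.~Gross, F.~Krahmer and R.~Kueng, \emph{A partial derandomization of
PhaseLift using spherical designs}, J. Fourier Anal. Appl. \textbf{21} (2015),
229--266.

\bibitem{HR}
I.~Haviv and O.~Regev, \emph{The restricted isometry property of subsampled
Fourier matrices}, Proc. ACM--SIAM Symposium on Discrete Algorithms, 2016.

\bibitem{Hoeffding}
W.~Hoeffding, \emph{Probability inequalities for sums of bounded random
variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

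\bibitem{HL}
G.~Huang and S.~Li, \emph{Low-rank matrix recovery via heavy-tailed quadratic
sampling}, arXiv:2607.08671, 2026.

\bibitem{KKRT}
M.~Kabanava, R.~Kueng, H.~Rauhut and U.~Terstiege, \emph{Stable low-rank
matrix recovery via null space properties}, Inf. Inference \textbf{5} (2016),
405--441.

\bibitem{KRT}
R.~Kueng, H.~Rauhut and U.~Terstiege, \emph{Low rank matrix recovery from rank
one measurements}, Appl. Comput. Harmon. Anal. \textbf{42} (2017), 88--116.

\bibitem{KZG}
R.~Kueng, H.~Zhu and D.~Gross, \emph{Low rank matrix recovery from Clifford
orbits}, arXiv:1610.08070, 2016.

\bibitem{LLMGU}
A.~Lacasse, F.~Laviolette, M.~Marchand, P.~Germain and N.~Usunier,
\emph{PAC-Bayes bounds for the risk of the majority vote and the variance of
the Gibbs classifier}, Advances in Neural Information Processing Systems 19,
2006.

\bibitem{LSM}
J.~Langford, M.~Seeger and N.~Megiddo, \emph{An improved predictive accuracy
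bound for averaging classifiers}, Proc. International Conference on Machine
Learning, 2001.

\bibitem{McAllester}
D.~A. McAllester, \emph{Some PAC-Bayesian theorems}, Mach. Learn. \textbf{37}
(1999), 355--363.

\bibitem{Mirsky}
L.~Mirsky, \emph{Symmetric gauge functions and unitarily invariant norms},
Quart. J. Math. Oxford (2) \textbf{11} (1960), 50--59.

\bibitem{Oliveira}
R.~I. Oliveira, \emph{The lower tail of random quadratic forms, with
applications to ordinary least squares and restricted eigenvalue properties},
arXiv:1312.2903, 2013.

\bibitem{OMFH}
S.~Oymak, K.~Mohan, M.~Fazel and B.~Hassibi, \emph{A simplified approach to
recovery conditions for low rank matrices}, Proc. IEEE International Symposium
on Information Theory, 2011.

\end{thebibliography}

\end{document}
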